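\documentclass[11pt]{article}
\usepackage{natbib,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\begin{document}

\title{A Sharp Threshold for Selecting between Two Derivatives of Integrated Brownian Motion in Functional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
\cite{lian11} chooses among the derivatives of a curve by entering them as separate functional predictors, expanding each slope in its own principal component basis, and applying the group SCAD penalty. We study when any method can make this choice, for integrated Brownian motion with normal errors and slope coefficients of size $O(e^{-\gamma k})$. For any two derivatives we find the exact critical value of $\gamma$. It is $\pi/2$ for consecutive derivatives and depends in general on the arithmetic of the two orders. Below it the relevant derivative is not identifiable, although the slopes are analytic. Above it group SCAD with a box constraint is consistent, and minimax optimal up to logarithmic factors for both estimation and selection, although Lian's eigenvalue condition fails exponentially. For more derivatives we give explicit upper and lower bounds on the critical value. For once integrated Brownian motion and its derivative, the exponent of the minimax rate vanishes quadratically at the threshold, and just above the threshold the unconstrained estimator with deterministic tuning and a vanishing penalty has no uniform polynomial rate.\\
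\textit{Keywords:} Functional linear regression, gap series, group SCAD, identifiability, minimax lower bound, selection consistency.

\section{Introduction}
A functional observation can be differentiated, and deciding which derivative to regress on is part of building a model. One way to decide is through variable selection in the multiple functional linear model
\begin{equation}\label{eqn:model}
Y_i=a_0+\sum_{j=1}^p\int_0^1\beta_j(t)X_{ij}(t)\,dt+\epsilon_i,\quad 1\le i\le n.
\end{equation}
\cite{lian11} expands each $\beta_j$ in the first $K$ principal components of the $j$th predictor and penalizes the resulting groups of coefficients by SCAD \citep{fan01}. He proves consistency of estimation and selection when the coefficients decay polynomially (his condition (c2)) and the least eigenvalue of the joint covariance matrix of the $pK$ scores decays no faster than a power of $K$ (his condition (c5)). He then applies the method to a spectrometric curve and its first three derivatives. Condition (c5) is not verified for such predictors, and optimal rates are left open.

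Later theory for (\ref{eqn:model}) also limits the dependence between predictors. Selection consistency is obtained under conditions of irrepresentable type by \cite{mahzarnia21} and \cite{guo23}. \cite{roche19} derives Lasso rates from polynomially decaying restricted eigenvalues, and \cite{mostafaiy26} derives minimax rates for the slopes from a two-sided operator comparison. With derivatives as predictors the joint covariance operator is not even injective. \cite{mas09} describe the null space created by a first derivative, and concentrate on prediction. The closest work to ours is \cite{hooker20}, who compare derivatives through the boundary terms in an integration by parts and observe that the models cannot be distinguished when those terms vanish. They also remark that giving each derivative its own eigenbasis is natural but much harder to analyze.

That last case is the subject of this article. Decay of coefficients in an eigenbasis imposes boundary conditions on a slope, and these differ from one derivative to the next, so fast enough decay might identify the relevant derivative. We ask how fast it must be when the curve is an integrated Brownian motion. Polynomial decay cannot suffice, because $\int g'X=-\int gX'$ for every smooth $g$ with compact support in $(0,1)$. Geometric decay makes the slopes analytic and excludes this example, so one might expect any geometric rate to suffice.

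We show that it does not, and we locate the threshold. For two consecutive derivatives and coefficients $O(e^{-\gamma k})$, consistent selection is impossible if $\gamma<\pi/2$ and possible if $\gamma>\pi/2$. We find the exact threshold for every pair of derivatives, and for twice integrated Brownian motion with both of its derivatives. For other collections we bound it on both sides. Above the upper bound, a constrained version of Lian's estimator is minimax optimal up to logarithms under normal errors. In the simplest design we also show that the constraint cannot be dropped near the threshold. To our knowledge no such threshold has been obtained before.

The proofs reduce the problem to one about analytic functions whose Taylor series have periodic gaps at both ends of an interval. The relation between the density of gaps and the position of singularities is the theme of the Fabry--P\'olya theorem \citep[see][]{eremenko08}, and gaps at two points were studied for entire functions by \cite{renyi56}. Exponential ill-conditioning of the union of two bases is familiar from Fourier extension \citep{adcock14}. We also borrow the modulus of continuity of \cite{donoho91}, the infinite products of \cite{ingham34}, and the classical reduction of a boundary problem to a Fredholm equation by Cauchy integrals.

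Section 2.1 sets up the model and the estimator. Sections 2.2 to 2.4 treat identifiability, rates, and the behavior near the threshold. Section 3 evaluates the thresholds in examples and Section 4 lists what remains open. The proofs are in the Appendix.

\section{Methodology and Theoretical Properties}
\subsection{Estimation with Derivatives as Predictors}
Let $W$ be a standard Brownian motion and put
\[I_r(t)=\int_0^t\frac{(t-u)^{r-1}}{(r-1)!}\,dW(u),\quad r=1,2,\ldots,\]
so that $I_1=W$ and $I_{r+1}'=I_r$. We observe $n$ independent copies of $(X_1,\ldots,X_p,Y)$ from (\ref{eqn:model}) under the following conditions.
\begin{enumerate}
\item[(d1)] $X_j=I_{r_j}$, all built from the same $W$, where $p\ge2$ and $r_1<\cdots<r_p$ are fixed.
\item[(d2)] The errors are $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the predictors.
\end{enumerate}
Let $\lambda_{jk}$ and $\phi_{jk}$ be the ordered eigenvalues and the eigenfunctions of the covariance of $X_j$, and write $\beta_j=\sum_kb_{jk}\phi_{jk}$. With $\|\cdot\|$ denoting the $L_2[0,1]$ or Euclidean norm, define for $\beta=(\beta_1,\ldots,\beta_p)$ and $\gamma>0$
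\[\|\beta\|^2=\sum_j\|\beta_j\|^2,\quad \|\beta\|_X^2=Var\Big(\sum_j\int\beta_jX_j\Big),\quad\|\beta\|_\gamma=\sup_{j,k}e^{\gamma k}|b_{jk}|.\]
The parameter space is $\mathcal B_\gamma(R)=\{\beta:\|\beta\|_\gamma\le R\}$ with $R>0$ fixed, and the support of $\beta$ is $\{j:\beta_j\ne0\}$. The covariance matrix of the scores $\int X_j\phi_{jk}$, $j\le p$, $k\le K$, is denoted by $\Lambda_K$, and its least eigenvalue by $\rho_{\min}(\Lambda_K)$. Put $\alpha=2r_p$.

\begin{remark}
Lian's moment condition (c1) holds here. So does his condition (c2): Lemma \ref{lem:basis} gives $\lambda_{jk}-\lambda_{j,k+1}\ge ck^{-\alpha-1}$, and the coefficients decay faster than any power.
\end{remark}

Let $\hat\phi_{jk}$ be the sample eigenfunctions and $\hat Z$ the $n\times pK$ matrix of estimated scores $\int(X_{ij}-\bar X_j)\hat\phi_{jk}$. With $b_j=(b_{j1},\ldots,b_{jK})^T$, Lian's criterion is
\begin{equation}\label{eqn:J}
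J(b)=\|\mathbf Y-\bar Y\mathbf 1-\hat Zb\|^2+n\sum_{j=1}^pp_\lambda(\|b_j\|).
\end{equation}
The SCAD function $p_\lambda(x)$ is continuous and nondecreasing, equals $\lambda x$ for $0\le x\le\lambda$, and equals $2.35\lambda^2$ for $x\ge3.7\lambda$. A minimizer $\hat b$ yields $\hat\beta_j=\sum_{k\le K}\hat b_{jk}\hat\phi_{jk}$. By the \emph{constrained estimator} we mean the one obtained from a global minimizer of (\ref{eqn:J}) over the box $|b_{jk}|\le e^{-\gamma k}\log n$, with
\[K=\lceil\log n\rceil,\qquad\lambda=n^{-1/2}(\log n)^{\alpha+3}.\]
It uses $\gamma$ and $\alpha$, but not $R$, $\sigma$ or the population eigenfunctions.

\subsection{Identifiability Properties}
Let $A_r=\{m\in\mathbb Z:\lfloor m/r\rfloor\mbox{ is even}\}$, and let $d(A)$ denote the density of a periodic set of integers $A$. Define
\[\underline d=\max_{j\ne l}d(A_{r_j}\cap A_{r_l}),\qquad
\overline d=\max_{H}\,\min_{j\in H}\,d\Big(A_{r_j}\cap\bigcup_{l\in H\setminus\{j\}}A_{r_l}\Big),\]
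where $H$ runs over subsets of $\{1,\ldots,p\}$ with at least two elements. Proposition \ref{prop:1} below shows that $1/4\le\underline d\le\overline d<1/2$. Put
\[\underline\gamma=\frac\pi2\tan(\pi\underline d),\qquad\overline\gamma=\frac\pi2\tan(\pi\overline d).\]

\begin{theorem}\label{thm:id} Assume (d1) and (d2).

(a) (Impossibility) If $\gamma<\underline\gamma$, there are $j\ne l$ and $\beta,\tilde\beta\in\mathcal B_\gamma(R)$, with supports $\{j\}$ and $\{l\}$, that give the data the same distribution. Hence no estimator and no selection rule is consistent at both.

(b) (Stability) If $\gamma>\overline\gamma$, there are $C>0$ and $\theta\in(0,1)$ such that $\|\beta\|\le C\|\beta\|_X^\theta\|\beta\|_\gamma^{1-\theta}$ whenever $\|\beta\|_\gamma<\infty$.

(c) (Failure of (c5)) For each $\gamma<\underline\gamma$ there are $c,C>0$ such that $ce^{-CK}\le\rho_{\min}(\Lambda_K)\le Ce^{-2\gamma K}$ for all $K$.
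\end{theorem}

\textbf{An illustration.} For $(r_1,r_2)=(1,2)$ the slopes in part (a) can be written down. Let $\wp$ be the Weierstrass function with periods $1+i$ and $1-i$, and let $w=4\wp^3/(\wp')^2$. Since $\wp(iz)=-\wp(z)$ and $1-i$ is a period, $\wp$ has a double zero at $1$. The zeros of $\wp'$ are simple and lie at the half periods. Hence $w$ is analytic in the strip $|\mathrm{Im}\,z|<1/2$, its only zeros there are zeros of order four at the odd integers, and $w(0)=1$. It follows that
\begin{equation}\label{eqn:g}
g=\big\{4\wp^3/(\wp')^2\big\}^{3/4},\qquad g(0)=1,
\end{equation}
is analytic in the strip and real on $[0,1]$. As $w(iz)=w(z)$ and $w(1+iz)=w(1+z)$, the Taylor series of $g$ contains only the powers $z^{4m}$ at $0$ and only the powers $(z-1)^{4m+3}$ at $1$. In particular $g'(1)=0$, so for $X=I_2$,
\[\int_0^1g''X=-\int_0^1g'X'.\]
By Lemma \ref{lem:basis}(c), each of the two slopes has coefficients $O(e^{-\gamma k})$ in its own eigenbasis for every $\gamma<\pi/2$. By Theorem \ref{thm:id}(b) and the next proposition, no example does this for any $\gamma>\pi/2$.

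\begin{proposition}\label{prop:1} We always have $1/4\le\underline d\le\overline d<1/2$. If $p=2$ and $r_1/r_2=u/v$ in lowest terms, then
\[\underline\gamma=\overline\gamma=\begin{cases}\dfrac\pi2&\mbox{if $uv$ is even},\\[2mm]\dfrac\pi2\tan\Big(\dfrac\pi4+\dfrac\pi{4uv}\Big)&\mbox{if $uv$ is odd}.\end{cases}\]
For the orders $(1,2,3)$, $\underline\gamma=\overline\gamma=\sqrt3\pi/2$. For the orders $(1,2,3,4)$, $\underline\gamma=\sqrt3\pi/2$ and $\overline\gamma\le(2+\sqrt3)\pi/2$.
\end{proposition}

\subsection{Consistency and Optimal Rates}
Above the threshold, both the estimation error and the smallest selectable slope are governed by
\[\tau_n=\sup\{\|\beta\|:\|\beta\|_\gamma\le1,\ \|\beta\|_X\le n^{-1/2}\}.\]

\begin{theorem}\label{thm:rate} Assume (d1), (d2) and $\gamma>\overline\gamma$.

(a) (Size of the rate) $n^{-(1-\underline\gamma/\gamma)/2+o(1)}\le\tau_n\le Cn^{-\theta/2}$, with $\theta$ as in Theorem \ref{thm:id}(b).

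(b) (Upper bounds) The constrained estimator satisfies $\|\hat\beta-\beta\|=O_p\{\tau_n(\log n)^{\alpha+3}\}$ uniformly over $\mathcal B_\gamma(R)$. It has the correct support with probability tending to one, uniformly over those $\beta\in\mathcal B_\gamma(R)$ whose nonzero components have norm at least $\tau_n(\log n)^{\alpha+4}$.

(c) (Lower bounds) There is $c>0$ such that the following holds for large $n$. Every estimator has error at least $c\tau_n$ with probability at least $1/4$ at some $\beta\in\mathcal B_\gamma(R)$. Every selection rule errs with probability at least $1/4$ at some $\beta\in\mathcal B_\gamma(R)$ whose nonzero components have norm at least $c\tau_n$.
\end{theorem}

In particular, when $\gamma>\overline\gamma$ both conclusions of Lian's theorem hold for the constrained estimator at every fixed $\beta\in\mathcal B_\gamma(R)$. The dependence still has a polynomial cost. With the single predictor $I_r$, splitting the coefficients at $k=\log n$ would give $\tau_n=O\{n^{-1/2}(\log n)^r\}$, a rate that part (a) excludes here however large $\gamma$ is.

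\subsection{Behavior near the Threshold}
For integrated Brownian motion and its derivative we can say how the rate degenerates, and show that the box constraint matters.

\begin{theorem}\label{thm:near} Assume (d1) and (d2) with $p=2$ and $(r_1,r_2)=(1,2)$. There are absolute constants $c_1,c_2,\delta_0>0$ such that the following holds for $\gamma=\pi/2+\delta$ with $0<\delta<\delta_0$ fixed.

(a) (Quadratic onset) $n^{-c_2\delta^2}\le\tau_n\le n^{-c_1\delta^2}$ for all large $n$.

(b) (Failure without the constraint) Take any deterministic sequences $K=K_n$ and $\lambda=\lambda_n\to0$. Let $G_\beta$ be the event that $\hat Z$ has full column rank and the unconstrained criterion (\ref{eqn:J}) has a local minimizer with $\|\hat\beta-\beta\|\le(\log n)^{-7}$. Then
\[\limsup_{n\to\infty}\inf_{\beta\in\mathcal B_\gamma(R)}P_\beta(G_\beta)\le1/2.\]
\end{theorem}

\section{Examples}
Table \ref{tab:1} evaluates Proposition \ref{prop:1}. For two consecutive derivatives the coefficients must shrink by a factor of almost five from one principal component to the next. The threshold is not monotone in the distance between the orders, since it is higher for $(1,3)$ than for either $(1,2)$ or $(1,4)$.

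\begin{table}[ht]
\caption{Critical decay of the slope coefficients.\label{tab:1}}
\medskip
\centering
\begin{tabular}{lcc}\hline\hline
Orders $(r_1,\ldots,r_p)$&Critical $\gamma$&Critical ratio $e^{-\gamma}$\\\hline
$(r,r+1)$, $(1,4)$, $(2,4)$&1.571&0.208\\
$(1,5)$&2.162&0.115\\
$(1,3)$, $(1,2,3)$&2.721&0.066\\
$(1,2,3,4)$&between 2.72 and 5.87&between 0.002 and 0.066\\\hline
\end{tabular}
\end{table}

The last row has the form of Lian's spectrometric model, a curve together with three derivatives. Here the ambiguity can involve all four predictors. The set $A_1\cap A_2\cap A_3\cap A_4$ consists of the residues $0$ and $8$ modulo $24$. Lemmas \ref{lem:basis} and \ref{lem:exist} therefore give, for every $\gamma<(2-\sqrt3)\pi/2$, a nonzero regression function that each of the four predictors represents on its own with coefficients $O(e^{-\gamma k})$. These statements concern the Brownian design, and we make no claim about the distribution of actual spectra.

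\section{Concluding Remarks}
For derivatives of integrated Brownian motion, the polynomial conditions (c2) and (c5) have to give way to exponential ones, and the constant in the exponent decides whether selection is possible. We have not closed the gap between $\underline\gamma$ and $\overline\gamma$ for general $p\ge3$, treated $\gamma$ exactly at the threshold, or found the exact exponent of $\tau_n$. It would also be useful to know the thresholds for other smooth processes, such as the Mat\'ern family, whose boundary conditions do not produce exact gaps in Taylor series.

\section*{Appendix}
Constants $c,C>0$ and exponents $\theta\in(0,1)$ may change from line to line. They do not depend on $n$, $K$, $k$ or the function being bounded. Let $S_a=\{z\in\mathbb C:\mathrm{dist}(z,[0,1])<a\}$.

We use the two-constants theorem \citep[Section 4.3]{ransford95} in the following form. If a bounded domain $\Omega$ contains a compact segment $I$ and a compact set $E$, then every bounded analytic $f$ on $\Omega$ satisfies
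\begin{equation}\label{eqn:two}
\max_E|f|\le C\|f\|_{L_2(I)}^\theta\big(\sup_\Omega|f|\big)^{1-\theta},
\end{equation}
where $C$ and $\theta$ depend only on the three sets. The usual statement has $\max_I|f|$ on the right. It implies (\ref{eqn:two}) because, when $|f|\le1$, Cauchy's bound on $f'$ gives $\max_I|f|\le C\|f\|_{L_2(I)}^{2/3}$.

Let $Uf(t)=\int_t^1f$. Then $\int fI_r=\int(U^rf)\,dW$, so
\begin{equation}\label{eqn:iso}
\|\beta\|_X=\Big\|\sum_jU^{r_j}\beta_j\Big\|.
\end{equation}
Fix $r$ and drop the index $j$. The covariance operator of $I_r$ is $(U^*)^rU^r$. Write its eigenvalues as $\omega_k^{-2r}$, where $\omega_k\ge1$ since $\|U\|\le1$. From the eigenvalue asymptotics of \cite{gao03} we need only the fact that $\omega_k-\pi k$ converges to a finite limit. As $U$ and $U^*$ are injective, the functions $\psi_k=\omega_k^rU^r\phi_k$ form an orthonormal basis of eigenfunctions of $U^r(U^*)^r$. This operator inverts $(-1)^rd^{2r}/dt^{2r}$ under the boundary conditions
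\begin{equation}\label{eqn:bc}
g^{(m)}(1)=0\quad(0\le m<r),\qquad g^{(m)}(0)=0\quad(r\le m<2r).
\end{equation}

For $A\subset\mathbb Z$ put $A^*=\{-1-m:m\in A\}$, and note that $A_r^*=\mathbb Z\setminus A_r$. We say that a smooth function $g$ has \emph{pattern} $A$ if, for all $m\ge0$, $g^{(m)}(0)=0$ when $m\notin A$ and $g^{(m)}(1)=0$ when $m\notin A^*$. Pattern $A_r$ means that $g,g^{(2r)},g^{(4r)},\ldots$ all satisfy (\ref{eqn:bc}). Each $\psi_k$ is entire with pattern $A_r$, and every $g$ with this pattern satisfies
\begin{equation}\label{eqn:parts}
\langle g^{(m)},\psi_k\rangle=(-1)^{m/2}\omega_k^m\langle g,\psi_k\rangle,\qquad m=0,2r,4r,\ldots.
\end{equation}
The first lemma translates decay of coefficients into analyticity. The next two solve the resulting problem in complex analysis.

\begin{lemma}\label{lem:basis}
(a) The $\omega_k$ are distinct, $\omega_k^{-2r}-\omega_{k+1}^{-2r}\ge ck^{-2r-1}$, and $\psi_k^{(m)}(0)\ne0$ for every nonnegative $m\in A_r$.

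(b) If $|b_k|\le e^{-\gamma k}$ and $\pi a<\gamma$, then $g=U^r\sum_kb_k\phi_k$ is analytic near $\overline S_a$, is bounded by $C$ on $\overline S_a$, and has pattern $A_r$.

(c) If $g$ is analytic on $S_a$, real on $[0,1]$ and has pattern $A_r$, then $f=(-1)^rg^{(r)}$ satisfies $U^rf=g$ and $\langle f,\phi_k\rangle=O(e^{-\gamma k})$ for every $\gamma<\pi a$.
\end{lemma}
\textit{Proof.} (a) We use the classical counting of zeros. Let $\psi\ne0$ be a real eigenfunction. Suppose $\psi^{(m)}$ has $x_m<\infty$ distinct zeros in $(0,1)$ and $y_m$ in $\{0,1\}$. By (\ref{eqn:bc}), $y_m\ge1$, and by Rolle's theorem, $x_{m+1}\ge x_m+y_m-1$. Since $x_{2r}=x_0$, we get $y_m=1$ for $0\le m<2r$. Thus $\psi^{(m)}(0)\ne0$ for $0\le m<r$, and by the differential equation for all nonnegative $m\in A_r$. In particular $\psi(0)\ne0$, so each eigenspace has dimension one. The spacing now follows from $\omega_{k+1}-\omega_k\to\pi$.

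(b) Since $\|\psi_k\|=1$ and $\|\psi_k^{(2r)}\|=\omega_k^{2r}$, Sobolev's inequality bounds the derivatives of order less than $2r$ by $C\omega_k^{2r}$ on $[0,1]$. The differential equation then gives $|\psi_k^{(m)}|\le C\omega_k^{m+2r}$ on $[0,1]$ for all $m$. By Taylor expansion, $|\psi_k|\le C\omega_k^{2r}e^{a'\omega_k}$ on $S_{a'}$. Hence $g=\sum_kb_k\omega_k^{-r}\psi_k$ converges uniformly on $S_{a'}$ for $a<a'<\gamma/\pi$, and inherits the pattern.

(c) The conditions at $1$ give $U^rf=g$, so $\langle f,\phi_k\rangle=\omega_k^r\langle g,\psi_k\rangle$. Take $\gamma/\pi<a'<a$. By (\ref{eqn:parts}) and Cauchy's bound, $|\langle g,\psi_k\rangle|\le m!(a'\omega_k)^{-m}\sup_{S_{a'}}|g|$ for multiples $m$ of $2r$. Choose the largest such $m\le a'\omega_k$. Stirling's formula gives $\langle g,\psi_k\rangle=O(\omega_k^{1/2}e^{-a'\omega_k})$. $\Box$\\

From now on $N=2\,\mathrm{lcm}(r_1,\ldots,r_p)$ and $\zeta=e^{2\pi i/N}$. In the next two lemmas $A$ is a union of $q$ residue classes modulo $N$, with $1\le q<N/2$, and $t_A=\pi q/N=\pi d(A)$. The set $A^*$ also consists of $q$ classes.

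\begin{lemma}\label{lem:exist}
If $0<a<\frac12\tan t_A$, there is a nonzero function with pattern $A$ that is analytic on $S_a$ and real on $[0,1]$.
\end{lemma}
\textit{Proof.} Let $O_0$ and $O_1$ be the open discs of radius $\rho=(a^2+1/4)^{1/2}$ centered at $0$ and $1$. Their union contains $S_a$. The boundary of the lens $L=O_0\cap O_1$ consists of the arcs $\rho e^{it}$ and $1-\rho e^{it}$ with $|t|\le t_0$, where $t_0=\arctan(2a)<t_A$.

Given a continuous function $\mu$ on $\partial L$, we define $\mu_0$ on $\partial O_0$. On the arc $-t_A\le t<t_A$, let $\mu_0=\mu$ where $|t|\le t_0$ and $\mu_0=0$ elsewhere. Each orbit $\{\zeta^lw\}$ meets this arc in exactly $q$ consecutive points. By the Vandermonde determinant, there is a unique extension to the circle such that $l\mapsto\mu_0(\zeta^lw)$ is, for each $w$, a linear combination of the sequences $l\mapsto\zeta^{ml}$, $m\in A$. This extension is piecewise continuous and linear in $\mu$, it satisfies $\sup|\mu_0|\le C\sup|\mu|$, and its Fourier coefficients vanish outside $A$. Define $\mu_1$ on $\partial O_1$ in the same way, using $A^*$ and rotations about $1$. Put
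\[F_s(z)=\frac1{2\pi i}\oint_{\partial O_s}\frac{\mu_s(w)}{w-z}\,dw,\qquad z\in O_s,\ s=0,1.\]
The Taylor series of $F_0$ at $0$ has indices in $A$, and that of $F_1$ at $1$ has indices in $A^*$.

On $L$ we have $F_0+F_1=\mathcal C\mu+\mathcal K\mu$, where $\mathcal C\mu$ is the Cauchy integral of $\mu$ over $\partial L$ and $\mathcal K\mu$ collects the integrals over the arcs $t_A\le|t|\le\pi$ of the two circles. These arcs are at a positive distance from $\overline L$. So $\mathcal K$ takes values in the Banach space $\mathcal A$ of functions continuous on $\overline L$ and analytic in $L$, and is compact by Montel's theorem. The range of $\mathrm{Id}+\mathcal K$ on $\mathcal A$ therefore has finite codimension. It follows that some nonzero $h$ in the infinite dimensional span of $(z-1/2)^{-l}$, $l\ge1$, satisfies $f+\mathcal Kf=-\mathcal Kh$ for some $f\in\mathcal A$.

Take $\mu=f+h$. In $L$ we have $\mathcal Cf=f$ and $\mathcal Ch=0$, so $F_0+F_1=0$ there. Thus $g=F_0$ on $O_0$ and $g=-F_1$ on $O_1$ defines an analytic function with pattern $A$.

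Suppose $g\equiv0$. Since $\mu_s$ vanishes on the arc $t_0<t<t_A$, its Cauchy integral continues through that arc, and so vanishes outside the circle as well as inside. Then all Fourier coefficients of $\mu_s$ vanish, for $s=0,1$. Hence $\mu=0$, so $f=\mathcal C\mu=0$ and $h=0$, a contradiction. Finally, $g(z)+\overline{g(\bar z)}$ and $i\{g(z)-\overline{g(\bar z)}\}$ are real on $[0,1]$ and have pattern $A$, and one of them is nonzero. $\Box$\\

To measure how far a function is from having pattern $A$, write
\[\prod_{m\in A,\,0\le m<N}(x-\zeta^m)=\sum_{l=0}^q\kappa_lx^l,\qquad Df(z)=\sum_{l=0}^q\kappa_lf(e^{-it_A}\zeta^lz).\]
Here $|\kappa_0|=\kappa_q=1$, and $D$ multiplies $z^m$ by a number that is zero exactly when $m\in A$. Define $D^*$ in the same way from $A^*$, and let $g^*(z)=g(1-z)$. Put
\[E_a=\{z:e^{-it_A}\zeta^lz\in\overline S_a,\ 0\le l\le q\},\qquad\eta_a(g)=\max_{E_a}|Dg|+\max_{E_a}|D^*g^*|.\]
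The set $E_a$ is compact and convex, and contains the disc $|z|\le a$.

\begin{lemma}\label{lem:unique}
Suppose $A$ is a proper subset of $A_r$ for some $r\in\{r_1,\ldots,r_p\}$, and $a>\frac12\tan t_A$. Then $\|g\|\le C\eta_a(g)$ for all $g$ analytic near $\overline S_a$.
\end{lemma}
\textit{Proof.} Write $M(a)=\max_{\overline S_a}|g|$. Let $z\in\partial S_a$ with $x=\mathrm{Re}\,z\le1/2$. Either $x\le0$ or $|\mathrm{Im}\,z|=a$, so $|\arg z|>t_A$. Every $w$ with $|w|=|z|$ and $|\arg w|\le|\arg z|$ lies in $\overline S_a$, since it is at least as close as $z$ to each point of $[0,1]$. If moreover $|\arg w|\le t_A$, then $w\in S_a$. Indeed, for $x>0$ we have $|w-x|<|z-x|=a$, and for $x\le0$ we have $|w|=a$ and $\mathrm{Re}\,w>0$. By compactness, all these last points lie in $\overline S_{a'}$ for one $a'<a$ not depending on $z$.

Suppose $\arg z\in(t_A,\pi]$, and put $z_m=\zeta^{-m}z$. Let $m_0$ be the first index with $\arg z-2\pi m_0/N\le t_A$. Then $z_{m_0},\ldots,z_{m_0+q-1}$ have arguments in $(-t_A,t_A]$ and lie in $\overline S_{a'}$, and the earlier points lie in $\overline S_a$. For $0\le m<m_0$ we therefore have $e^{-it_A}z_m\in E_a$, and
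\[g(z_m)=Dg(e^{-it_A}z_m)-\sum_{l=0}^{q-1}\kappa_lg(z_{m+q-l}).\]
At most $N$ uses of this recursion give $|g(z)|\le C\{M(a')+\eta_a(g)\}$. Negative arguments are handled by rotating the other way and using $|\kappa_0|=1$. Points with $\mathrm{Re}\,z\ge1/2$ are handled by using $g^*$. By the maximum principle, $M(a)\le C\{M(a')+\eta_a(g)\}$. Now (\ref{eqn:two}) gives $M(a')\le C\|g\|^\theta M(a)^{1-\theta}$, and Young's inequality yields
\begin{equation}\label{eqn:apriori}
M(a)\le C\{\|g\|+\eta_a(g)\}.
\end{equation}

If the lemma were false, there would be $g_m$ with $\|g_m\|=1$ and $\eta_a(g_m)\to0$. By (\ref{eqn:apriori}) and Montel's theorem, a subsequence converges locally uniformly on $S_a$. The limit $g$ has norm one and satisfies $Dg=D^*g^*=0$ near $0$. So the complex vector space $\mathcal N$ of functions analytic on $S_a$ with pattern $A$ is nontrivial.

Apply (\ref{eqn:apriori}) to members of $\mathcal N$, with a radius strictly between $\frac12\tan t_A$ and $a$. It shows that the $L_2$ unit ball of $\mathcal N$ is precompact, so $\mathcal N$ has finite dimension. The map $g\mapsto g^{(N)}$ preserves $\mathcal N$ and hence has an eigenvector there. By (\ref{eqn:parts}) and distinctness of the $\omega_k$, this eigenvector is a multiple of a single $\psi_k$. But $A_r\setminus A$ contains nonnegative integers, so by Lemma \ref{lem:basis}(a) no $\psi_k$ has pattern $A$. This is a contradiction. $\Box$\\

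\textbf{Proof of Theorem \ref{thm:id}.} (a) Choose $j\ne l$ so that $A=A_{r_j}\cap A_{r_l}$ has density $\underline d$, and take $\gamma/\pi<a<\underline\gamma/\pi$. The function $g$ from Lemma \ref{lem:exist} has both patterns $A_{r_j}$ and $A_{r_l}$. By Lemma \ref{lem:basis}(c), $g=U^{r_j}\beta_j=U^{r_l}\tilde\beta_l$ for nonzero slopes with coefficients $O(e^{-\gamma k})$. Set all other components to zero and rescale $g$ so that $\beta,\tilde\beta\in\mathcal B_\gamma(R)$. Both models have regression function $a_0+\int g\,dW$.

(b) Normalize $\|\beta\|_\gamma=1$, and put $\varepsilon=\|\beta\|_X\le C$ and $g_j=U^{r_j}\beta_j$. Fix $\overline\gamma/\pi<a<a_1<\gamma/\pi$, noting that $a>1/2$. By Lemma \ref{lem:basis}(b), $g_j$ has pattern $A_{r_j}$ and is bounded by $C$ on $\overline S_{a_1}$. We remove one predictor at a time. Suppose $|H|\ge2$ and $h=\sum_{l\in H}g_l$ satisfies $\|h\|\le C\varepsilon^\theta$, as it does for $H=\{1,\ldots,p\}$ by (\ref{eqn:iso}). Choose $j\in H$ such that $A=A_{r_j}\cap B$ has density at most $\overline d$, where $B=\bigcup_{l\in H\setminus\{j\}}A_{r_l}$. Then $0\in A$, and $A$ is a proper subset of $A_{r_j}$ because $\overline d<1/2$.

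The Taylor coefficients of $g_j$ at $0$ with index in $A_{r_j}\setminus B$ equal those of $h$, and the remaining terms of $g_j$ are annihilated by $D$. Extracting the terms of $h$ with index in an $N$-periodic set amounts to taking a fixed linear combination of the functions $h(\zeta^lz)$. The same reasoning applies at $1$. Hence, using (\ref{eqn:two}) in $S_{1/2}$,
\begin{equation}\label{eqn:local}
\max_{|z|\le1/4}\big(|Dg_j|+|D^*g_j^*|\big)\le C\max_{\overline S_{1/4}}|h|\le C\|h\|^{\theta_0},
\end{equation}
where $\theta_0>0$ is an absolute constant. Both $Dg_j$ and $D^*g_j^*$ are analytic and bounded by $C$ in the interior of $E_{a_1}$, which is a domain containing $E_a$. So (\ref{eqn:two}) gives $\eta_a(g_j)\le C\varepsilon^\theta$, and Lemma \ref{lem:unique} gives $\|g_j\|\le C\varepsilon^\theta$. The argument can now be repeated with $H\setminus\{j\}$, until $\|g_j\|\le C\varepsilon^\theta$ for all $j$. Finally, Cauchy's bound and (\ref{eqn:two}) give
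\begin{equation}\label{eqn:last}
\|\beta_j\|=\|g_j^{(r_j)}\|\le C\max_{\overline S_{1/4}}|g_j|\le C\|g_j\|^{\theta_0}.
\end{equation}

(c) Let $\beta^{[K]}$ denote $\beta$ with the coefficients of index $k>K$ set to zero. Then $\rho_{\min}(\Lambda_K)$ is the minimum of $\|\beta\|_X^2/\|\beta\|^2$ over nonzero $\beta=\beta^{[K]}$. For such $\beta$ and $\gamma'=\overline\gamma+1$ we have $\|\beta\|_{\gamma'}\le e^{\gamma'K}\|\beta\|$, so (b) gives the lower bound. For the upper bound let $v=\beta-\tilde\beta$ with $\beta,\tilde\beta$ from (a). Since $\|v\|_X=0$,
\begin{equation}\label{eqn:trunc}
\|v^{[K]}\|_X=\|v-v^{[K]}\|_X\le Ce^{-\gamma K},\qquad\|v^{[K]}\|\to\|v\|>0.\qquad\Box
\end{equation}

We turn to the sample. For $x\in\mathbb R^n$ let $\|x\|_n=\|x\|/\sqrt n$. Let $Z$ be defined like $\hat Z$ with $\phi_{jk}$ in place of $\hat\phi_{jk}$. Let $F(\beta)$ be the vector with entries $\sum_j\int\beta_j(X_{ij}-\bar X_j)$, so that $E\|F(\beta)\|_n^2\le\|\beta\|_X^2$. Signs are chosen so that $\langle\hat\phi_{jk},\phi_{jk}\rangle\ge0$, which does not affect the estimators. Put $\Delta_n=n^{-1/2}(\log n)^{\alpha+3/2}$.

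\begin{lemma}\label{lem:sample}
If $K\le\lceil\log n\rceil$, then $\sum_j\sum_{k\le K}\|\hat\phi_{jk}-\phi_{jk}\|^2=O_p(\Delta_n^2)$, and the operator norm of $(\hat Z-Z)/\sqrt n$ is $O_p(\Delta_n)$. With probability tending to one, $\Lambda_K/4\le Z^TZ/n\le4\Lambda_K$.
\end{lemma}
\textit{Proof.} Let $\Gamma_j$ and $\hat\Gamma_j$ be the population and sample covariance operators. By equation (5.2) of \cite{hall07},
\[\|\hat\phi_{jk}-\phi_{jk}\|\le\sqrt8\,\|\hat\Gamma_j-\Gamma_j\|_{HS}\big/\min_{l\le k}(\lambda_{jl}-\lambda_{j,l+1}).\]
The Hilbert--Schmidt norm is $O_p(n^{-1/2})$, so Lemma \ref{lem:basis}(a) gives the first claim. For the $j$th block of columns, $\|(\hat Z_j-Z_j)b_j\|_n\le\|\hat\Gamma_j\|^{1/2}\|\sum_kb_{jk}(\hat\phi_{jk}-\phi_{jk})\|$, which gives the second. For the third, $Z=Q\Lambda_K^{1/2}$ where $Q$ is a standard normal matrix with its columns centered, and $E\|Q^TQ/n-\mathrm{Id}\|_{HS}^2=O(K^2/n)$. $\Box$\\

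\textbf{Proof of Theorem \ref{thm:rate}.} (a) The upper bound is Theorem \ref{thm:id}(b). For the lower bound, fix $\gamma'<\underline\gamma$ and take $v$ as in (\ref{eqn:trunc}), with $\gamma'$ in place of $\gamma$. For small $c$, the slope $ce^{-(\gamma-\gamma')m}v^{[m]}$ has $\|\cdot\|_\gamma\le1$ and $\|\cdot\|_X\le e^{-\gamma m}$. Taking $m=\lceil(\log n)/(2\gamma)\rceil$ gives $\tau_n\ge cn^{-(1-\gamma'/\gamma)/2}$ for large $n$, and $\gamma'$ is arbitrary.

(b) All stochastic bounds below are uniform over $\mathcal B_\gamma(R)$. Note that $\Delta_n\log n=o(\lambda)$ and $\tau_n\ge cn^{-1/2}$. Let $b^0$ be the coefficient vector of $\beta^{[K]}$, which lies in the box for large $n$. Let $u$ be the projection of
\[\mathbf Y-\bar Y\mathbf 1-\hat Zb^0=(\epsilon-\bar\epsilon\mathbf 1)+(Z-\hat Z)b^0+F(\beta-\beta^{[K]})\]
onto the column space of $\hat Z$. Then $\|u\|_n=O_p(\sqrt{K/n}+\Delta_n+e^{-\gamma K})=o_p(\lambda)$. With $\hat u=u-\hat Z(\hat b-b^0)$, the inequality $J(\hat b)\le J(b^0)$ reads
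\begin{equation}\label{eqn:basic}
\|\hat u\|_n^2+\sum_jp_\lambda(\|\hat b_j\|)\le\|u\|_n^2+\sum_jp_\lambda(\|b_j^0\|).
\end{equation}
As $p_\lambda\le2.35\lambda^2$, we get $\|\hat Z(\hat b-b^0)\|_n=O_p(\lambda)$. Put $\check\beta_j=\sum_{k\le K}\hat b_{jk}\phi_{jk}$. Since $\|\hat b\|\le C\log n$, Lemma \ref{lem:sample} gives $\|\check\beta-\beta\|_X=O_p(\lambda)$ and $\|\hat\beta-\check\beta\|=o_p(\lambda)$. Also $\|\check\beta-\beta\|_\gamma\le R+\log n$. By the definition of $\tau_n$,
\[\|\check\beta-\beta\|\le\tau_n\max\{\|\check\beta-\beta\|_\gamma,\sqrt n\|\check\beta-\beta\|_X\}=O_p\{\tau_n(\log n)^{\alpha+3}\},\]
which proves the estimation bound.

Under the condition on the nonzero components, it follows that with probability tending to one $\|\hat b_j\|>3.7\lambda$ for all $j$ in the support. These penalties are then maximal, and (\ref{eqn:basic}) gives
\[\|\hat u\|_n^2+\sum_{j:\beta_j=0}p_\lambda(\|\hat b_j\|)\le\|u\|_n^2=o_p(\lambda^2).\]
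So $\|\hat u\|_n=o_p(\lambda)$, and $\|\hat b_j\|=o_p(\lambda)$ when $\beta_j=0$. Replacing such a $\hat b_j$ by zero respects the box and changes $J/n$ by at most
\[2\|\hat u\|_n\|\hat Z_j\hat b_j\|_n+\|\hat Z_j\hat b_j\|_n^2-\lambda\|\hat b_j\|=-\{1-o_p(1)\}\lambda\|\hat b_j\|.\]
By minimality, $\hat b_j=0$ with probability tending to one.

(c) Take $v$ with $\|v\|_\gamma\le1$, $\|v\|_X\le n^{-1/2}$ and $\|v\|\ge\tau_n/2$, and choose $j$ with $\|v_j\|\ge\|v\|/\sqrt p$. Let $\beta_j^0=0$ and $\beta_l^0=(R/2)e^{-\gamma}\phi_{l1}$ for $l\ne j$, and put $\beta^1=\beta^0+\min(R/2,\sigma)v$. Both lie in $\mathcal B_\gamma(R)$, their supports differ, and $\|\beta^1-\beta^0\|\ge c\tau_n$. Since $\tau_n\to0$, their nonzero components have norm at least $c\tau_n$ for large $n$. The Kullback--Leibler divergence between the two sample distributions is $n\|\beta^1-\beta^0\|_X^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, every test between them errs with probability at least $1/4$ under one of the two. Both claims follow. $\Box$\\

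For Theorem \ref{thm:near} we need directions that are harder to detect than the truncations in (\ref{eqn:trunc}). We obtain them by smoothing (\ref{eqn:g}) in the two bases with the same filter.

\begin{lemma}\label{lem:filter}
Let $p=2$, $(r_1,r_2)=(1,2)$, $0<\delta\le1$ and $c_0=1/(18e^2)$. For all large integers $M$ there is $v=v^M$ with
\[c\le\|v\|\le C,\qquad\|v\|_{\pi/2+\delta}\le Ce^M,\qquad\|v\|_X\le Ce^{-c_0M/\delta^2},\]
where $c$ and $C$ do not depend on $M$.
\end{lemma}
\textit{Proof.} The function $g$ in (\ref{eqn:g}) is analytic on $S_{1/2}$ and has pattern $4\mathbb Z=A_1\cap A_2$. Let $\beta=(g',g'')$, so that $U\beta_1=-g$, $U^2\beta_2=g$ and $b_{jk}=O(e^{-(\pi/2-\delta)k})$. Let $V$ be the sum over $m>M$ of independent uniform variables on $[-e\delta^2/m^2,e\delta^2/m^2]$. Then $|V|\le s$, where $s=e\delta^2/M$. Put
\[\chi(\omega)=E\cos(V\omega^2)=\prod_{m>M}\frac{\sin(e\delta^2\omega^2/m^2)}{e\delta^2\omega^2/m^2}.\]
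Each factor with $M<m\le\delta\omega$ has modulus at most $1/e$, so $|\chi(\omega)|\le\min(1,e^{M+1-\delta\omega})$. Let $v$ have coefficients $\chi(\omega_{jk})b_{jk}$. The bound on $\|v\|_{\pi/2+\delta}$ follows from $\omega_{jk}\ge2k-C$. Also $\|v-\beta\|\to0$ as $M\to\infty$, by dominated convergence, which gives the bounds on $\|v\|$.

By (\ref{eqn:iso}), $\|v\|_X=\|h_2-h_1\|$, where $h_j=\sum_k\chi(\omega_{jk})\langle g,\psi_{jk}\rangle\psi_{jk}$. With $x_m=(-1)^mEV^{2m}/(2m)!$, Taylor's formula gives $|\chi(\omega)-\sum_{m<l}x_m\omega^{4m}|\le s^{2l}\omega^{4l}/(2l)!$. In both bases, multiplying the coefficients of $g$ by $\omega^{4m}$ produces $g^{(4m)}$, by (\ref{eqn:parts}). Hence for $j=1,2$, using Cauchy's bound on discs of radius $1/3$,
\[\Big\|h_j-\sum_{m<l}x_mg^{(4m)}\Big\|\le\frac{s^{2l}\|g^{(4l)}\|}{(2l)!}\le C\frac{s^{2l}3^{4l}(4l)!}{(2l)!}\le C(36sl)^{2l}.\]
The sum on the left does not depend on $j$. Taking $l=\lfloor1/(36es)\rfloor$ gives $\|h_2-h_1\|\le Ce^{-2l}\le Ce^{-c_0M/\delta^2}$. $\Box$\\

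\textbf{Proof of Theorem \ref{thm:near}.} (a) For the lower bound take $M=\lceil\delta^2(\log n)/(2c_0)\rceil$ in Lemma \ref{lem:filter}. Then $v/(Ce^M)$ satisfies the constraints defining $\tau_n$, so $\tau_n\ge cn^{-\delta^2/(2c_0)}$.

For the upper bound we track the exponent in the proof of Theorem \ref{thm:id}(b), where now $N=4$ and $t_A=\pi/4$. Let $\|\beta\|_\gamma\le1$ and $\|\beta\|_X\le\varepsilon<1$, and take $a=1/2+\delta/(3\pi)$ and $a_1=1/2+2\delta/(3\pi)<1$. The rotated set $e^{i\pi/4}E_a=\overline S_a\cap i\overline S_a$ is the union of the disc $|z|\le a$ and the square $[0,a]^2$, and likewise for $a_1$. Let $w(z)$ be either $Dg_1$ or $D^*g_1^*$ evaluated at $e^{-i\pi/4}z$. After division by a constant, $|w|\le1$ on $e^{i\pi/4}E_{a_1}$, and $|w|\le\varepsilon^{\theta_0}$ for $|z|\le1/4$ by (\ref{eqn:local}). The three circles theorem gives
\[\log|w(z)|\le\tfrac12\theta_0(a_1-|z|)\log\varepsilon,\qquad|z|\le a_1.\]
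Consequently the inequality
\[\log|w(x+iy)|\le\tfrac12\theta_0(a_1-x)(a_1-y)\log\varepsilon\]
holds on the boundary of $[0,a_1]^2$. Its right side is harmonic, so it holds throughout the square. Thus $\eta_a(g_1)\le C\varepsilon^{\theta_0(a_1-a)^2/2}$. Lemma \ref{lem:unique}, the bound $\|g_2\|\le\|g_1\|+\varepsilon$ and (\ref{eqn:last}) now give $\|\beta\|\le C\varepsilon^{\theta_0^2\delta^2/(18\pi^2)}$. Set $\varepsilon=n^{-1/2}$. In both bounds the factors depending on $\delta$ are absorbed for large $n$ by adjusting $c_1$ and $c_2$.

(b) Let $s_K=\rho_{\min}(\Lambda_K)^{1/2}$. By Theorem \ref{thm:id}(c), $ce^{-C_0K}\le s_K\le Ce^{-K}$ with an absolute constant $C_0$. Fix $\delta_1\in(0,1]$ with $c_0/(2\delta_1)>C_0$, and let $\delta_0=\delta_1/2$. Let $\beta^0$ have coefficients $(R/2)e^{-\gamma k}$. Put $\hat s=\min_{\|b\|=1}\|\hat Zb\|_n$ and $\ell_n=n^{-1/2}(\log n)^6$. As $\alpha=4$, we have $\Delta_n=o(\ell_n)$.

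Suppose both components of $\beta$ have norms bounded away from zero. Since $\lambda\to0$, on $G_\beta$ the penalty is constant near the local minimizer for large $n$, so the minimizer is the least squares estimate. Given the predictors, this estimate is normal with standard deviation $\sigma/(\sqrt n\hat s)$ in some direction. Therefore
\begin{equation}\label{eqn:var}
P_{\beta^0}(G_{\beta^0},\ \hat s<\ell_n)\le C\sqrt n\,\ell_n(\log n)^{-7}\to0.
\end{equation}
By passing to subsequences it suffices to treat three cases.

If $K$ is constant, the distance from $\beta_1^0$ to the span of $\hat\phi_{11},\ldots,\hat\phi_{1K}$ has a positive limit in probability. So $P_{\beta^0}(G_{\beta^0})\to0$.

If $K\ge\lceil\log n\rceil$, apply Lemma \ref{lem:sample} to the first $\lceil\log n\rceil$ columns of each block. This gives $\hat s\le2s_{\lceil\log n\rceil}+O_p(\Delta_n)=o_p(\ell_n)$. By (\ref{eqn:var}), again $P_{\beta^0}(G_{\beta^0})\to0$.

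In the remaining case $K\to\infty$ and $K<\lceil\log n\rceil$. Take $v$ from Lemma \ref{lem:filter} with parameter $\delta_1$ and $M=\lfloor\delta_1K/2\rfloor$, and put $v^+=v-v^{[K]}$. Then
\[\|v^+\|_\gamma\le Ce^{M-(\delta_1-\delta)K}\to0,\qquad\|v\|_X\le Ce^{-c_0K/(2\delta_1)}=o(s_K).\]
So $\beta^1=\beta^0+v^+$ belongs to $\mathcal B_\gamma(R)$ for large $n$, and the coefficient vector $y$ of $v^{[K]}$ satisfies $c\le\|y\|\le C$. Generate the samples under $\beta^0$ and $\beta^1$ from the same predictors and errors. The centered responses differ by
\[F(v^+)=-\hat Zy+\{F(v)+(\hat Z-Z)y\}.\]
On $\{\hat s\ge\ell_n\}$, the two least squares vectors thus differ by $-y$ plus a remainder of norm $O_p(\|v\|_X+\Delta_n)/\hat s$. Lemma \ref{lem:sample} gives $s_K\le2\hat s+o_p(\ell_n)$, so on this event the remainder is $o_p(1)$. On $G_{\beta^0}\cap G_{\beta^1}$, however, the two vectors differ by at most $\|v^+\|+2(\log n)^{-7}\to0$. Together with (\ref{eqn:var}) this shows $P(G_{\beta^0}\cap G_{\beta^1})\to0$. The smaller of the two probabilities is therefore at most $1/2+o(1)$. $\Box$\\

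\textbf{Proof of Proposition \ref{prop:1}.} Let $f(x)=(-1)^{\lfloor x\rfloor}$, whose Fourier series is $(4/\pi)\sum_{m\ge1,\ m\ \mathrm{odd}}m^{-1}\sin(\pi mx)$. The indicator of $\lfloor x\rfloor\in A_r$ is $\{1+f(x/r)\}/2$. Hence $4d(A_r\cap A_s)-1$ is the mean of $f(x/r)f(x/s)$ over a period. Write $r/s=u/v$ in lowest terms. The two factors have no common frequency unless $u$ and $v$ are both odd, and in that case Parseval's identity gives the mean
\[\frac8{\pi^2}\sum_{m\ge1,\ m\ \mathrm{odd}}\frac1{uvm^2}=\frac1{uv}.\]
So $\underline d\ge1/4$. Two-element sets $H$ give $\underline d\le\overline d$, with equality and the stated formula when $p=2$.

For any $H$, let $r$ be the smallest of its orders. The integer $-r-1$ belongs to $A_r$ and to no $A_s$ with $s>r$. By periodicity and $d(A_r)=1/2$, we get $\overline d<1/2$.

Among pairs from $\{1,2,3,4\}$ the largest density is $d(A_1\cap A_3)=1/3$. The set $A_2\cap(A_1\cup A_3)$ consists of the residues $0,1,4,8$ modulo $12$, so $\underline d=\overline d=1/3$ for $(1,2,3)$. Finally, $A_1\cup A_2\cup A_3$ has period $12$ and density $5/6$, and a shift by $12$ exchanges $A_4$ with its complement. Its intersection with $A_4$ thus has density $5/12$. Choosing the order $4$ whenever it occurs in $H$ gives $\overline d\le5/12$ for $(1,2,3,4)$, and $\tan(5\pi/12)=2+\sqrt3$. $\Box$

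\end{document}
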